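# THE BERRY–ESSEEN THEOREM FOR HAZARD AND KAPLAN–MEIER INTEGRALS FROM RANDOMLY CENSORED DATA

Claude

*Autonomous unpublished manuscript*

Kaplan–Meier integrals and, for continuous data, integrals of the empirical cumulative hazard are studied on the whole line. Suppose that the inverse probability weighted summand has a third moment and that the asymptotic variance is positive. Then the integral, standardized by its exact mean and variance, satisfies the Berry–Esseen inequality with an absolute constant. The worst-case rate falls from $n^{-1/2}$ to $n^{-1/3}$ if the asymptotic variance is used, and to $n^{-1/6}$ if one also centers at the true value. Under a bound on the standardized moment of order $r\ge3$, a generalized jackknife attains the rate $n^{1/2}(n\log n)^{-1+1/r}$ at the true value. For the mean lifetime, no estimator normalized on the same scale has a better uniform rate.

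*Key words and phrases.* Censored data, hazard function, Kaplan–Meier integral, Berry–Esseen inequality, projection method, records, jackknife.

## 1. Introduction.

Let the lifetimes $T_1,\dots,T_n$ and the censoring times $C_1,\dots,C_n$ be independent samples from cdf's $F_T$ and $F_C$. The data are $X_i=\min(T_i,C_i)$, with cdf $F$, and $\delta_i=I(T_i\le C_i)$. Many estimators are integrals, either against the empirical cumulative hazard,
$$\int g\,d\hat H=\sum_j (n-j+1)^{-1}\delta_{(j)}\,g(X_{(j)}),$$
or against the Kaplan–Meier estimator $\hat F_T$. Tanner and Wong (1983), cited below as TW, studied the kernel estimate, for which $g=K_h(x-\cdot)$. They found its exact mean and variance and proved that its standardized form is asymptotically normal, without confining the data or the kernel to a compact interval. This paper determines how accurate the normal approximation is when the right tail, where only a few items remain at risk, is allowed to contribute.

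Both kinds of integral have the following form. Let $O_i=(X_i,\eta_i,\xi_i)$ be i.i.d., with $F$ continuous, $\eta_i\in\{0,1\}$ and $\xi_i$ real. Put $Y(t)=\#\{i:X_i>t\}$ and
$$W_n=\frac1n\sum_{i=1}^n\hat Z_i,\qquad \hat Z_i=\xi_i\prod_{X_j<X_i}\Big(1+\frac{\eta_j}{Y(X_j)}\Big).$$
With $c(t)=P(\eta=1\mid X=t)$, the corresponding population quantities are
$$G(t)=\exp\Big(-\int_{-\infty}^t\frac{c\,dF}{1-F}\Big),\qquad Z=\frac{\xi}{G(X)},\qquad\theta=EZ,$$
$$a(t)=E(Z\mid X>t),\qquad \zeta=Z-(1-\eta)a(X),\qquad\sigma^2=E\zeta^2 .$$

*Hazard integrals.* If $\eta=1$ and $\xi=\delta g(X)$, then $W_n=\int g\,d\hat H$, $Z=\delta g(X)/(1-F(X))$ and $\sigma^2=EZ^2$. The target $\theta$ is the integral of $g$ against the true cumulative hazard over $\{F<1\}$. For the kernel estimate this is the smoothed hazard; smoothing bias is not considered here.

*Kaplan–Meier integrals.* If $\eta=1-\delta$ and $\xi=\delta\phi(X)$, then $W_n=\int\phi\,d\hat F_T$ and $Z=\delta\phi(X)/(1-F_C(X-))$. The target is $\int\phi\,dF_T$ over $\{t:F_C(t-)<1\}$. Here atoms are allowed. Order the data lexicographically by $X$, $\eta$ and an independent uniform variable, and replace $X$ by its probability transform in this order, keeping $\xi$. The stated expressions for $W_n$ and $Z$ remain valid.

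Section 2 extends the mean formula of TW to every $W_n$. Section 3 splits the nonlinear part of $W_n$ into layers according to the size of the risk set. Section 4 contains the main result: if $E|Z|^3<\infty$ and $\sigma>0$, the Kolmogorov distance of the standardized form of $W_n$ from normality is at most an absolute constant times
$$L_n=\frac{E|Z|^3}{\sigma^3\sqrt n}.$$
The bound becomes $L_n^{2/3}$ if the variance is replaced by $\sigma^2/n$, and $L_n^{1/3}$ if the mean is also replaced by $\theta$. Section 5 shows that these exponents are sharp. It also constructs an estimator which, centered at $\theta$, has error $O(n^{1/2}(n\log n)^{-1+1/r})$ when $\|Z\|_r/\sigma$ is bounded and $3\le r<\infty$. For the mean lifetime this is the best uniform rate among all estimators normalized by $\sigma/\sqrt n$. Thus no finite number of moments restores the classical rate at the true value.

The central limit theorem for Kaplan–Meier integrals on the whole line is due to Stute (1995) and, under a second moment alone, to Akritas (2000). Breuil and Kaakaï (2025) carried the argument of TW over to asymmetric kernels. These limit theorems give no rate. Berry–Esseen bounds and Edgeworth expansions were obtained by Chang and Rao (1989), Babu (1991) and Lai and Wang (1993), at times when a fixed fraction of the sample is still at risk. The Gaussian approximations of Csörgő (1996) go further into the tail, but stop at a large order statistic.

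General bounds for nonlinear statistics, such as those of van Zwet (1984) and Chen and Shao (2007), follow Hájek (1968) in treating the departure from a sum of independent terms as an error. Here that departure can have relative size $n^{-1/6}$. We therefore keep it, and show that up to $O(L_n)$ it affects only the mean and the variance.

Throughout, $\Delta(U)=\sup_z|P(U\le z)-\Phi(z)|$, and a ratio with zero denominator is read as zero. The constants in $\lesssim$ and $O(\cdot)$ depend only on the exponents involved, unless otherwise stated. Increasing transformations of $X$ change nothing, so we may take $X$ to be uniform or exponential.

## 2. Expression for the mean.

**THEOREM 1.** *Suppose $E|Z|<\infty$. There are probability measures $\nu_t$ on $[0,F(t)]$, not depending on $n$ or $\xi$, such that*
$$\theta-EW_n=E\Big[Z\int y^n\,\nu_X(dy)\Big]\qquad\text{for all }n\ge1 .$$

PROOF. Take $X$ uniform on $(0,1)$. Call $O_i$ a record if $X_i>X_j$ for all $j<i$. Let $I_i$ indicate that $O_i$ is a record and that every earlier record has $\eta=1$.

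Condition on the unordered sample, and let $\eta_{[j]}$ belong to the $j$th largest observation. The events that the $j$th largest is a record are independent with probabilities $1/j$, by the independence of the relative ranks of a random permutation. Earlier records are the same as smaller records. So the indicator attached to the $j$th largest observation has conditional mean
$$\frac1j\prod_{i>j}\Big(1-\frac{1-\eta_{[i]}}{i}\Big)=\frac1n\prod_{i>j}\Big(1+\frac{\eta_{[i]}}{i-1}\Big).$$
Hence $W_n$ is the conditional mean of $\sum_{i\le n}\xi_iI_i$, and
$$EW_n=E\Big[\xi\sum_{j=0}^{n-1}\pi_j(X)\Big].$$
Here $\pi_0=1$, and $\pi_j(x)$ is the probability that $X_1,\dots,X_j\le x$ and all records among them have $\eta=1$.

Splitting on the position and value of the maximum gives, for $j\ge1$,
$$\pi_j(x)=\int_0^xc(y)\sum_{i<j}\pi_i(y)\,y^{j-1-i}\,dy .$$
This is a linear integral equation for the generating function, with solution
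$$\sum_{j\ge0}\pi_j(x)z^{-j-1}=\frac1z\exp\int_0^x\frac{c(y)}{z-y}\,dy,\qquad |z|>1 .$$
The right side is analytic off $[0,x]$, real on the rest of the real axis, and asymptotic to $1/z$. Because $0\le c\le1$, for $\operatorname{Im}z>0$ its argument lies between $-\arg(z-x)$ and $-\arg z$. Its imaginary part is therefore negative there. By Nevanlinna's representation theorem, such a function equals $\int(z-y)^{-1}\tilde\nu_x(dy)$ for a probability measure $\tilde\nu_x$ on $[0,x]$.

It follows that $\pi_j(x)=\int y^j\tilde\nu_x(dy)$. Setting $z=1$ shows that $\nu_x(dy)=G(x)(1-y)^{-1}\tilde\nu_x(dy)$ has mass one. Finally, $G(x)\sum_{j<n}\pi_j(x)=\int(1-y^n)\nu_x(dy)$. □

REMARKS.

(i) For hazard integrals $\nu_t$ is the point mass at $F(t)$, which gives the formula of TW. The record construction is a version of Efron's (1967) redistribution to the right, and the analytic step is the classical Markov–Krein correspondence. Stute (1994) gives a different expression for the Kaplan–Meier bias.

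(ii) The theorem implies a bound of the type proved by Zhou (1988):
$$|EW_n-\theta|\le E|Z|F^n(X)\le\|Z\|_r\,n^{-1+1/r}.\tag{1}$$
Section 5 uses the further fact that the bias is a moment sequence in $n$.

## 3. Decomposition of the remainder.

In this section and the next, $X$ is standard exponential and $EZ^2<\infty$. Let $\tau=\max X_i$, and let $\mathcal F_t$ be generated by the labelled observations with $X_i\le t$. Put
$$R(t)=G(t)\prod_{X_j\le t}(1+\eta_j/Y(X_j))\quad\text{for }t<\tau,$$
and $R(t)=0$ for $t\ge\tau$. Then $\hat Z_i=Z_iR(X_i-)$.

From a sample of size $n-1$, form the count $Y^\circ$ and $R^\circ(t)=G(t)\prod_{X_j\le t}(1+\eta_j/Y^\circ(X_j-))$. The pair $(R^\circ(t),Y^\circ(t))$ has the law of $(R(t-),Y(t))$ given $O_i$ with $X_i=t$. It also has the law of $(R(t),Y(t)-1)$ given $X_i>t$.

**LEMMA 1.** *For $q\ge2$ and real $s$,*
$$E(1+Y^\circ(t))^s\lesssim(1+ne^{-t})^s,\qquad\|R^\circ(t)\|_q\lesssim1,\qquad\|R^\circ(t)-1\|_q\lesssim(1+ne^{-t})^{-1/2}.$$

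PROOF. The first bound is standard for binomial variables. Choose $A$ with $(1+1/y)^q\le1+q/y+A/y^2$ for $y\ge1$. The function $\Gamma(y)=\prod_{j\le y}(1+A/j^2)$ is bounded and at least one. When $Y^\circ=y\ge1$, the drift of $(R^\circ)^q\,\Gamma(Y^\circ)$ is its value times
$$y\Big\{\frac{1+c\,[(1+1/y)^q-1]}{1+A/y^2}-1\Big\}-qc\le0 .$$
When $Y^\circ=0$ the process is nonincreasing. It is therefore a supermartingale, and $R^*=\sup_tR^\circ(t)$ satisfies $P(R^*>x)\lesssim x^{-q}$. As $q$ is arbitrary, all moments of $R^*$ are bounded.

Next, $R^\circ(t)-1$ is a martingale minus $\int_0^tR^\circ c\,I(Y^\circ=0)\,ds$. The integral is at most $R^*I(Y^\circ(t)=0)$. The quadratic variation of the martingale is at most $R^{*2}\sum_{j>Y^\circ(t)}j^{-2}\le2R^{*2}/(1+Y^\circ(t))$. The Burkholder and Cauchy–Schwarz inequalities give the last bound. □

Let $\bar\zeta(s)=E(\zeta\mid X=s)$, and define the martingales
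$$M_i(t)=\zeta_iI(X_i\le t)-\int_0^{t\wedge X_i}\bar\zeta(s)\,ds,\qquad M=\sum_iM_i .$$
Put $\psi(O_i)=M_i(\infty)$, so that $E\psi=0$ and $E\psi^2=\sigma^2$. Hardy's inequality gives $\|a(X)\|_q+\|\zeta\|_q\lesssim\|Z\|_q$; compare Efron and Johnstone (1990). For predictable $U$ and $q\ge2$, the Burkholder and Minkowski inequalities give
$$\Big\|\int U\,dM\Big\|_q\lesssim\sqrt n\,\max_i\|U(X_i)\zeta_i\|_q .\tag{2}$$
In particular $\|\psi\|_q\lesssim\|Z\|_q$. Write
$$V=n(W_n-\theta),\qquad S=\sum_i\psi(O_i),\qquad D=V-S .$$

Given $\mathcal F_t$, the triples $(X_i-t,\eta_i,\xi_i/G(t))$ with $X_i>t$ are a sample of size $Y(t)$ from a model of the same kind. In that model the values of $Z$ and $\zeta$ are unchanged, while $\theta$, $R$ and $M$ become $a(t)$, $R(t+\cdot)/R(t)$ and $M(t+\cdot)-M(t)$. Let $V(t)$ and $D(t)$ denote $V$ and $D$ for this subsample, with the value zero if it is empty. They depend only on the observations beyond $t$. Let $t_l=l\log2$.

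**LEMMA 2.** *For $q\ge2$,*
$$\|V\|_q+\|D\|_q\lesssim\sqrt n\,\|Z\|_q,\qquad\|D(0)-D(t_1)\|_q\lesssim\|Z\|_q .$$

PROOF. The process $\sum_{X_i\le t}\hat Z_i+Y(t)R(t)a(t)$ starts at $n\theta$ and ends at $nW_n$. Differentiation gives $(Ga)'=-G\bar\zeta$, so between observations the process has derivative $-YR\bar\zeta$. At an observation that leaves $y\ge1$ items at risk, its jump is
$$R_-\{Z+(y+\eta)a-(y+1)a\}=R_-\zeta .$$
At the last observation the jump is $R_-(\zeta-\eta a)$. Thus
$$V=\int R_-\,dM-\Omega,\qquad\Omega=R(\tau-)\,\eta_{[1]}\,a(\tau).\tag{3}$$
Conditioning on $O_1$ and using Lemma 1, we get $\|R(X_1-)\zeta_1\|_q\lesssim\|Z\|_q$ and
$$E|\Omega|^q\le nE|R(X_1-)a(X_1)|^q\lesssim n\|Z\|_q^q .$$
With (2), this proves the first assertion.

Applying (3) also to the subsample beyond $t_1$ gives
$$D(0)-D(t_1)=\int_0^{t_1}(R_--1)\,dM+(R(t_1)-1)V(t_1)-\Omega\,I(\tau\le t_1).\tag{4}$$
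The first term has norm $O(\|Z\|_q)$ by (2) and Lemma 1. For the second, apply the first assertion conditionally on $\mathcal F_{t_1}$. Its $q$th absolute moment is at most a constant times
$$\|Z\|_q^q\,n^{q/2-1}E\big[Y(t_1)|R(t_1)-1|^q\big]=\tfrac12\|Z\|_q^q\,n^{q/2}E|R^\circ(t_1)-1|^q\lesssim\|Z\|_q^q .$$
For the third, insert the factor $I(X_1\le t_1,\,Y(X_1)=0)$ in the bound for $E|\Omega|^q$. Since $I(Y^\circ=0)\le(1+Y^\circ)^{-1}$, Lemma 1 saves a factor of order $n$. □

**LEMMA 3.** *Let $D_0=D(0)-D(t_1)$, and let a prime indicate that $O_n$ has been deleted. Then*
$$\|V-V'\|_2\lesssim\|Z\|_2,\qquad\|D_0-D_0'\|_2\lesssim n^{-1/2}\|Z\|_3 .$$

PROOF. If $Y'(s)\ge1$, then
$$\frac{R(s)}{R'(s)}=\Big(1+\frac{\eta_nI(X_n\le s)}{Y'(X_n)}\Big)\prod_{X_j\le s,\ X_j<X_n}\Big(1-\frac{\eta_j}{(Y'(X_j)+1)^2}\Big).$$
With $y=Y'(s\wedge X_n)$, this ratio lies between $y/(y+1)$ and $(y+1)/y$. Therefore
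$$|R(s)-R'(s)|\le\min(R(s),R'(s))\,/\,Y'(s\wedge X_n).\tag{5}$$
Let $J$ be the rank of $X_n$ from the top. It is uniform and independent of the values $\hat Z_{[j]}$, listed in decreasing order of $X$. By (5),
$$|V-V'+\theta|\le|\hat Z_{[J]}|+2\sum_j|\hat Z_{[j]}|/\max(j,J).$$
The matrix $(1/\max(j,k))$ is bounded on $\ell^2$, by Hardy's inequality. So the right side has mean square $O(E\hat Z_1^2)=O(EZ^2)$, which proves the first bound.

The event $Y'(t_1)<n/4$ has probability $O(n^{-3})$. By Hölder's inequality and Lemma 2 with $q=3$, it contributes $O(n^{-1/2}\|Z\|_3)$ to the second norm. Off this event, (4) gives
$$\begin{aligned}D_0-D_0'={}&\int_0^{t_1}(R_--1)\,dM_n+\int_0^{t_1}(R_--R'_-)I(Y'_-\ge n/4)\,dM'\\&+(R(t_1)-R'(t_1))V'(t_1)+(R(t_1)-1)(V(t_1)-V'(t_1)).\end{aligned}$$
Each term contributes $O(n^{-1/2}\|Z\|_2)$. For the first, use Lemma 1. For the second and third, note that $Y'(s)\ge n/4$ implies $R'(s)\le(n-1)/Y'(s)\le4$, and hence $|R(s)-R'(s)|\le16/n$; then use (2) and Lemma 2. The fourth vanishes unless $X_n>t_1$. For it, apply the first bound of the present lemma conditionally on $\mathcal F_{t_1}$, and then Lemma 1. □

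Let $N=\lceil\log_2n\rceil$, and let $\mathcal G_l$ be generated by the labelled observations with $X_i>t_l$. These $\sigma$-fields decrease in $l$. We use the Efron–Stein seminorm
$$\mathcal E(U)=\Big\{\sum_iE\operatorname{Var}(U\mid O_j,\ j\ne i)\Big\}^{1/2}.$$

**DEFINITION.** Let $w=w(O)\ge|\psi|$, and put
$$s_l=E(w^2\mid X>t_l)^{1/2},\qquad b_l=E(w^3\mid X>t_l)^{1/3}.$$
A statistic is *layered with envelope $w$* if it equals $S+\sum_{l=0}^ND_l$, where $D_l$ is $\mathcal G_l$-measurable and
$$\|D_l\|_2\le s_l,\qquad\|D_l\|_3\le b_l,\qquad\text{and, for }l<N,\quad\mathcal E(D_l)\le b_l .$$

**LEMMA 4.** *Suppose $E|Z|^3<\infty$. For $m\le n$, let $\bar W_m$ be the average of $W_m$ over all subsamples of size $m$. Then $n(\bar W_m-\theta)$ is layered with envelope $A_0(n/m)(|Z|+|\psi|)$, where $A_0$ is an absolute constant.*

PROOF. For one subsample, take $D_l=D(t_l)-D(t_{l+1})$ for $l<N$ and $D_N=D(t_N)$. Condition on $\mathcal F_{t_l}$ and apply Lemmas 2 and 3 to the observations beyond $t_l$. For $l=N$, the number of these is binomial with mean at most one, so the first part of Lemma 2 suffices. For the seminorm, $E\operatorname{Var}(D_l\mid O_j,\ j\ne i)$ is at most the mean square change caused by deleting $O_i$, and this change is zero unless $X_i>t_l$. Now average over subsamples and multiply by $n/m$. The linear parts combine to give $S$. □

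## 4. Normal approximation.

We need the following consequence of Theorem 2.1 of Chen and Shao (2007) and the Cauchy–Schwarz inequality. Let $g_i$ be centered functions of independent variables $O_i$, with $\sum Eg_i^2=1$. Let $U$ be any statistic, and let $U_i$ be statistics not involving $O_i$. Then
$$\Delta\Big(\sum g_i+U\Big)\le6.1\sum E|g_i|^3+\|U\|_2+\Big\{\sum E(U-U_i)^2\Big\}^{1/2}.\tag{6}$$

**LEMMA 5.** *Let $\sigma>0$, let $U$ be layered with envelope $w$, and put $A_r=\|w\|_r/\sigma$ and $L=A_3^3/\sqrt n<\infty$. Then*

a) $|\operatorname{Var}U/(n\sigma^2)-1|\lesssim A_r^2\,n^{-1/2+1/(2r)}$ *for $3\le r<\infty$;*

b) $\Delta\big((U-EU)/\sqrt{\operatorname{Var}U}\big)\lesssim L$.

PROOF. Rescale so that $n\sigma^2=1$. Then $L=nEw^3\ge n^{-1/2}$. Center each $D_l$, which at most doubles its norms and makes $EU=0$. Put $k_l=n2^{-l}>1/2$ and $S_l=E(S\mid\mathcal G_l)$. There are five steps.

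**(i)** *We have $s_l\le b_l\le(L/k_l)^{1/3}$, $\ \sum b_l\lesssim L^{1/3}$ and $\sum k_ls_l^3\lesssim L$.*

The first two statements follow from $k_lb_l^3=nE(w^3;X>t_l)\le L$. For the third, condition $w^2$ successively on the events $\{X>t_j\}$, $j\le l$. The maximum of the resulting martingale is at least $s_l^2$ on $\{t_l<X\le t_{l+1}\}$, an event of probability $2^{-l-1}$. Apply Doob's inequality with exponent $3/2$.

**(ii)** *For $1\le l\le N$,*
$$\|S_l\|_2\le2k_l^{1/2}s_l,\qquad\|S_l\|_3\lesssim L^{1/3}k_l^{1/6},\qquad ES_l^2|D_l|\lesssim k_ls_l^3+L^{2/3}b_l .$$

Let $\mu_l=E(\psi\mid X\le t_l)$. Since $E\psi=0$, we have $|\mu_l|\le s_l$. The variable $S_l$ is the centered sum of $n$ independent copies of $\chi=(\psi-\mu_l)I(X>t_l)$, and
$$nE\chi^2\le4k_ls_l^2,\qquad nE|\chi|^3\le8L .$$
This gives the first bound and, by Rosenthal's inequality, the second.

For the third, split $\chi$ according to whether $|\chi|\le k_l^{1/2}s_l$, and write $S_l=S'+S''$ for the two centered sums. The summands of $S'$ are bounded, so $\|S'\|_4\lesssim k_l^{1/2}s_l$. Also $nP(|\chi|>k_l^{1/2}s_l)\le4$. Hölder's inequality then gives $\operatorname{Var}S''\lesssim L^{2/3}$, and Rosenthal's gives $\|S''\|_3\lesssim L^{1/3}$. Now use
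$$ES_l^2|D_l|\le2\|S'\|_4^2\|D_l\|_2+2\|S''\|_3^2\|D_l\|_3 .$$

Part (a) follows at this point. The first bound in (ii) also holds for $l=0$, and $b_l\le A_rn^{-1/2}2^{l/r}$. Since $ESD_l=ES_lD_l$,
$$|\operatorname{Var}U-1|\lesssim\sum k_l^{1/2}b_l^2+\Big(\sum b_l\Big)^2\lesssim A_r^2n^{-1/2}\Big\{\sum_{l\le N}2^{l(2/r-1/2)}+n^{2/r-1/2}\Big\},\tag{7}$$
and $2/r-1/2\le1/(2r)$ for $r\ge3$.

For part (b) we may assume that $L$ is smaller than any given absolute constant. Let $l_*$ be the first $l$ with $k_l\le L^{-2}/512$, so that $1\le l_*\le N$. Put
$$S_*=S_{l_*},\qquad D^-=\sum_{l<l_*}D_l,\qquad D^+=\sum_{l\ge l_*}D_l,\qquad\kappa^2=1-\operatorname{Var}S_* .$$
By (i) and (ii),
$$\kappa^2\ge\tfrac12,\qquad\|D^-\|_2+\mathcal E(D^-)\lesssim L,\qquad\|D^+\|_3\lesssim L^{1/3}.\tag{8}$$
Fix $z$ and let $H(x)=\Phi((z-x)/\kappa)$. Its first five derivatives are bounded by absolute constants.

**(iii)** $P(U\le z)=EH(S_*+D^+)+O(L)$.

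Condition on $\mathcal G_{l_*}$, which fixes $S_*+D^+$ and $Y=Y(t_{l_*})$. The other $n-Y$ observations are i.i.d., and $S-S_*$ is the sum of $\psi(O_i)-\mu_{l_*}$ over them. Each summand has variance $\kappa^2/(n-k_{l_*})$ and third absolute moment at most $16L/n$.

Outside an event of probability $O(1/n)$ we have $|Y-k_{l_*}|\le n/4$. The conditional variance of the sum is then at least $1/8$, and equals $\kappa^2\{1+O(|Y-k_{l_*}|/n)\}$. Apply (6) conditionally, with remainder $D^-$ and with $E(D^-\mid O_j,\ j\ne i)$ as the statistics not involving $O_i$. Then take expectations. By Jensen's inequality, (8) and $E|Y-k_{l_*}|\le\sqrt n$, the total error is $O(L)$.

**(iv)** *With $\omega=2ESD^++E(D^+)^2$,*
$$EH(S_*+D^+)=EH(S_*)+\tfrac12\omega\,EH''(S_*)+O(L).$$

Let $l\ge l_*$. Given $\mathcal G_l$, the difference $S_*-S_l$ is a sum of $n-Y(t_l)$ i.i.d. centered variables, whose common law is fixed and has variance at most $2/n$. Adding one such variable to the argument of a function $f$ changes its expectation by at most $\|f''\|_\infty/n$. Hence, with $f_l(x)=Ef(x+S_*-S_l)$,
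$$\big\|E(f(S_*)\mid\mathcal G_l)-f_l(S_l)\big\|_3\lesssim\|f''\|_\infty\,\|Y(t_l)-k_l\|_3/n\lesssim\|f''\|_\infty L .\tag{9}$$

First take $f=H'$. Then $f_l(x)=f_l(0)+xf_l'(0)+O(x^2)$, and $f_l'(0)=EH''(S_*)+O(\|S_l\|_2)$. As $D_l$ is centered and $\mathcal G_l$-measurable,
$$EH'(S_*)D_l=EH''(S_*)\,ESD_l+O\big(ES_l^2|D_l|+\|S_l\|_2^2s_l+Lb_l\big).$$
By (i) and (ii), these errors add up to $O(L)$.

Next write $(D^+)^2=\sum_{l\ge l_*}Q_l$, where $Q_l=D_l(D_l+2\sum_{j>l}D_j)$. Each $Q_l$ is $\mathcal G_l$-measurable, and $\|Q_l\|_{3/2}\lesssim b_lL^{1/3}$. Taking $f=H''$ in (9), for which $|f_l(x)-f_l(0)|\lesssim|x|$, we obtain
$$|\operatorname{Cov}(H''(S_*),Q_l)|\lesssim(\|S_l\|_3+L)\,b_lL^{1/3}\lesssim Lk_l^{-1/6}.$$
These errors also add up to $O(L)$. The claim now follows from Taylor's formula, whose remainder is $O(E|D^+|^3)=O(L)$.

**(v)** $P(U\le z)=\Phi(z/\sqrt{\operatorname{Var}U})+O(L)$.

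The variable $S_*$ is a centered i.i.d. sum with variance $1-\kappa^2$, and the third absolute moments of its summands total $O(L)$. Lindeberg's replacement argument gives
$$EH(S_*)=\Phi(z)+O(L),\qquad EH''(S_*)=\Phi''(z)+O(L).$$
The calculation (7) with $r=3$ gives $|\omega|\lesssim L^{2/3}$, so $\omega^2\lesssim L$. By (iii) and (iv), uniformly in $z$,
$$P(U\le z)=\Phi(z)+\tfrac12\omega\Phi''(z)+O(L)=\Phi(z/\sqrt{1+\omega})+O(L).$$
Finally, $1+\omega=\operatorname{Var}(S+D^+)=\operatorname{Var}U+O(L)$ by (8). □

The two parts of the lemma together give
$$\Delta\Big(\frac{U-EU}{\sigma\sqrt n}\Big)\lesssim A_3^3n^{-1/2}+A_r^2n^{-1/2+1/(2r)}.\tag{10}$$

**THEOREM 2.** *There is an absolute constant $A$ such that, for every $n$ and every model with $E|Z|^3<\infty$ and $\sigma>0$,*

a) $\Delta\big((W_n-EW_n)/\sqrt{\operatorname{Var}W_n}\big)\le AL_n$;

b) $\Delta\big(\sqrt n(W_n-EW_n)/\sigma\big)\le AL_n^{2/3}$;

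c) $\Delta\big(\sqrt n(W_n-\theta)/\sigma\big)\le AL_n^{1/3}$.

PROOF. We may assume $L_n\le1$. Lemma 4 with $m=n$ supplies an envelope with $\|w\|_3\lesssim\|Z\|_3$. Part (a) follows from Lemma 5(b), and part (b) from (10) with $r=3$. By (1), $\sqrt n|EW_n-\theta|/\sigma\le L_n^{1/3}$, which gives (c). □

REMARKS.

(i) For $\eta\equiv0$ and $E\xi=0$, part (a) is the classical Berry–Esseen theorem. Its order therefore cannot be improved.

(ii) For the kernel estimate of a hazard rate $\lambda_T$, part (a) holds with
$$L_n=\frac{\int|K_h(x-y)|^3\lambda_T(y)(1-F(y))^{-2}\,dy}{\sqrt n\,\big\{\int K_h^2(x-y)\lambda_T(y)(1-F(y))^{-1}\,dy\big\}^{3/2}},$$
the integrals being over $\{F<1\}$. The kernel, the bandwidth, the point $x$ and the model may all vary with $n$.

In particular, fix the model, $K$ and $x$, with $\int K=1$, $F(x)<1$, and $\lambda_T$ continuous and positive at $x$. Suppose that $K((x-y)/h)/(1-F(y))$ is bounded uniformly for small $h$, a compatibility condition of the kind used in TW. Then $|Z|=O(1/h)$ and $h\sigma^2$ is bounded below. So the standardized estimate is normal up to $O((nh)^{-1/2})$, with a constant depending on the model, $K$ and $x$.

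## 5. The best rate at the true value.

Confidence statements require centering at $\theta$, and we now ask how much of the loss in Theorem 2(c) can be avoided. Fix $3\le r<\infty$, let $n\ge2$, and put
$$\rho_n=n^{1/2}(n\log n)^{-1+1/r},\qquad d=\max\{1,\lfloor(\log n)/(20r)\rfloor\},\qquad m=\lfloor n/d\rfloor .$$
With $\mathcal T_d$ the Chebyshev polynomial of degree $d$, define
$$Q(y)=y\,\frac{1-\mathcal T_d(2y-1)}{2d^2(1-y)}=\sum_{j=1}^dc_jy^j,\qquad\tilde W_n=\sum_{j=1}^dc_j\bar W_{jm}.$$
This is a generalized jackknife; see Jiao and Han (2020) for such estimators, and Stute and Wang (1994) for the ordinary jackknife of Kaplan–Meier integrals. The use of Chebyshev polynomials to gain a factor $\log n$, with a matching bound from polynomial approximation, is familiar from the estimation of unseen species (Wu and Yang, 2019). Theorem 1 makes the device applicable here.

To estimate $\sigma$, let $\hat a_i$ be the average of the $\hat Z_j$ with $X_j>X_i$, or zero if there are none. Put $\hat\zeta_i=\hat Z_i-(1-\eta_i)\hat a_i$ and $\hat\sigma^2=n^{-1}\sum\hat\zeta_i^2$.

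**THEOREM 3.** *Suppose $0<\sigma<\infty$ and $\|Z\|_r\le B\sigma$. With constants depending only on $r$ and $B$,*
$$\Delta\big(\sqrt n(W_n-\theta)/\sigma\big)\lesssim n^{-1/2+1/r},\qquad\Delta\big(\sqrt n(\tilde W_n-\theta)/\sigma\big)\lesssim\rho_n .$$
*Both bounds remain true with $\hat\sigma$ in place of $\sigma$.*

PROOF. The bound for $W_n$ follows from Lemma 4, (10) and (1). Three steps remain.

**(i)** $\sqrt n\,|E\tilde W_n-\theta|/\sigma\lesssim\rho_n$.

If $y=\cos^2\alpha$, then $Q(y)=y\sin^2(d\alpha)/(d\sin\alpha)^2$. Hence $Q(1)=1$, and on $[0,1]$
$$0\le Q(y)\le\min\{1,\ y/(d^2(1-y))\}.$$
For $0\le y\le1-p$ this gives $Q(y^m)\le\min\{1,(d^2mp)^{-1}\}$. The variable $p=1-F(X)$ is uniform. Theorem 1 and Hölder's inequality therefore give
$$|\theta-E\tilde W_n|=\Big|E\Big[Z\int Q(y^m)\,\nu_X(dy)\Big]\Big|\le\|Z\|_r\Big(\frac r{d^2m}\Big)^{1-1/r},$$
and $d^2m\ge nd/2\gtrsim n\log n$.

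**(ii)** $\Delta(\sqrt n(\tilde W_n-E\tilde W_n)/\sigma)\lesssim\rho_n$.

The coefficients of $\mathcal T_d(2y-1)$ alternate in sign, so their absolute values sum to $\mathcal T_d(3)\le6^d$. Division by $1-y$ replaces coefficients by their partial sums, whence $\sum|c_j|\le6^d$. Since $\sum c_j=1$, Lemma 4 shows that $n(\tilde W_n-\theta)$ is layered with envelope $2d\,6^dA_0(|Z|+|\psi|)$. Now $2d\,6^d\le12^d\le12n^{1/(8r)}$. So (10) gives the bound $O(n^{-1/2+3/(4r)})=O(\rho_n)$.

**(iii)** $P(|\hat\sigma^2/\sigma^2-1|>\rho_n)=o(\rho_n)$, *uniformly over the models considered.*

Take $X$ exponential and $\sigma=1$. Condition on $O_i$ with $X_i=t$, and write $Y=Y(t)$, $R=R(t-)$. If $\eta_i=0$ and $Y\ge1$, then $\hat a_i=R\{a(t)+V(t)/Y\}$. Thus
$$|\hat\zeta_i-\zeta_i|\le|R-1|(|Z_i|+|a(t)|)+|a(t)|I(Y=0)+R|V(t)|I(Y\ge1)/Y .$$
Put $e_i=(1+Y(X_i))^{1/2}|\hat\zeta_i-\zeta_i|$. Lemmas 1 and 2, with $P(Y^\circ(t)\ge1)\le ne^{-t}$, give
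$$E(e_i^r\mid O_i)\lesssim|Z_i|^r+|a(t)|^r+e^t\|Z\|_r^r\min(1,ne^{-t})^{1/2}.$$
Integrating, $Ee_i^r\lesssim\log n$.

The numbers $1+Y(X_i)$ are a permutation of $1,\dots,n$, and $|\hat\zeta_i^2-\zeta_i^2|\le(|\zeta_i|+e_i)^2(1+Y(X_i))^{-1/2}$. By Hölder's inequality,
$$\frac1n\sum_i|\hat\zeta_i^2-\zeta_i^2|\le\Big\{\frac1n\sum_i(|\zeta_i|+e_i)^r\Big\}^{2/r}\Big\{\frac1n\sum_{j=1}^nj^{-r/(2r-4)}\Big\}^{1-2/r}.$$
With $\beta=\min(1/2,1-2/r)$, the right side has $L^{r/2}$ norm $O(n^{-\beta}\log n)$. The Marcinkiewicz–Zygmund inequality gives $\|n^{-1}\sum\zeta_i^2-1\|_{r/2}\lesssim n^{-\beta}$. So the probability in (iii) is $O\{(n^{-\beta}\rho_n^{-1}\log n)^{r/2}\}$. This is $o(\rho_n)$, because
$$\tfrac r2\big(\beta-\tfrac12+\tfrac1r\big)=\min\big\{\tfrac12,\ \tfrac r2\big(\tfrac12-\tfrac1r\big)\big\}>\tfrac12-\tfrac1r .$$

Steps (i) and (ii) give the bound for $\tilde W_n$. Step (iii) permits studentization, since multiplying the argument of $\Phi$ by $1+O(\rho_n)$ changes its value by $O(\rho_n)$. □

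For the converse, consider the mean lifetime, that is, the Kaplan–Meier integral with $\phi(t)=t$. Let $\mathcal P_r$ be the class of random censorship models with $0\le T\le4$, $P(C>4)>0$ and $0<\|Z\|_r\le13\sigma$. In this class $\theta=ET$.

**THEOREM 4.** *Let $3\le r<\infty$. The following hold for all large $n$, the suprema being over $\mathcal P_r$.*

a) *Every estimator $\hat\theta_n$, possibly randomized, satisfies*
$$\sup\Delta\big(\sqrt n(\hat\theta_n-\theta)/\sigma\big)\gtrsim\rho_n .$$
*The same is true with $\sigma$ replaced by any $\hat s_n$ such that $\sup P(|\hat s_n/\sigma-1|>\varepsilon)=o(\rho_n)$ for every $\varepsilon>0$.*

b) *The Kaplan–Meier mean satisfies $\sup\Delta(\sqrt n(W_n-\theta)/\sigma)\gtrsim n^{-1/2+1/r}$. For $r=3$ it also satisfies $\sup\Delta(\sqrt n(W_n-EW_n)/\sigma)\gtrsim n^{-1/3}$. In particular, the exponents in Theorem 2(b) and (c) cannot be increased.*

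PROOF. For small $v>0$ let $\gamma=v^{1-1/r}$, and take $u\ge0$ with $p=u+v\le\gamma$. Let $T$ take the values $1,2,3,4$ with probabilities $\frac12,\ \frac12-\gamma,\ \gamma v/p,\ \gamma u/p$. Let $C=5$ with probability $p/\gamma$, and $C=5/2$ otherwise. Then $X$ determines $\delta$, and it takes the values $1,\,2,\,5/2,\,3,\,4$ with probabilities
$$\tfrac12,\qquad\tfrac12-\gamma,\qquad\gamma-v-u,\qquad v,\qquad u.\tag{11}$$
Moreover $\theta=\frac32+\gamma+\gamma u/p$, and $\|Z\|_r\le2+4\gamma p^{-1+1/r}\le6$.

To find $\sigma$, we use the identity $\operatorname{Var}Z=E(Z-a(X))^2$ of Efron and Johnstone. It is the relation $E\psi^2=\sigma^2$ for the triple $(X,0,Z)$, for which $\psi=Z-\theta$. Since $\eta Z=0$ here, it gives $\sigma^2=\operatorname{Var}Z-E\eta a^2(X)$. Put $\mu=E(T\mid T>2)$. With ties broken as in Section 1,
$$E\eta a^2(X)=\int_p^\gamma(\gamma\mu/y)^2dy=\gamma\mu^2(\gamma/p-1),\qquad EZ^2=ET^2+\gamma(\gamma/p-1)E(T^2\mid T>2).$$
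Therefore
$$\sigma^2=\operatorname{Var}T+\gamma(\gamma/p-1)\,uv/p^2 .$$
This tends to $1/4$ as $v\to0$, uniformly in $u$. So these models lie in $\mathcal P_r$ when $v$ is small.

For part (a), take $v=10^{-3}/(n\log n)$ and $u=x(\log n)/n$, $0\le x\le1$. Put
$$\alpha=\gamma\sqrt n\ge10^{-3}\rho_n,\qquad x_0=10^{-3}/(\log n)^2,\qquad\Pi(x)=P(\hat\theta_n>\tfrac32+\gamma).$$
Suppose the supremum in (a) is at most $\alpha/20$ along a subsequence. Since $u/p=x/(x+x_0)$ and $\sigma\to1/2$, uniformly on $[0,1]$,
$$\Big|\Pi(x)-\frac12-\alpha\sqrt{\frac2\pi}\,\frac x{x+x_0}\Big|\le\frac\alpha{20}+o(\alpha).\tag{12}$$
The same holds in the studentized case, because $\hat s_n=\frac12+o(1)$ outside an event of probability $o(\alpha)$.

On the other hand, $\Pi$ is a polynomial. For complex $u$ the absolute values of the entries of (11) sum to at most $1+2|u|$. Hence $|\Pi(x)|\le(1+2|u|)^n\le n^{2e}$ for $|x|\le e$. By Cauchy's estimates, the Taylor polynomial of $\Pi$ of degree $k=\lceil7\log n\rceil$ is within $n^{2e-7}=o(\alpha)$ of $\Pi$ on $[0,1]$.

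Together with (12), this yields a polynomial $q$ of degree at most $k$ with $|q(x)-x/(x+x_0)|\le1/8$ on $[0,1]$. Markov's inequality $\max|q'|\le2k^2\max|q|$ now gives
$$\tfrac14\le q(x_0)-q(0)\le\tfrac94k^2x_0 .$$
The right side tends to $\frac94\cdot49\cdot10^{-3}<\frac14$, a contradiction.

For part (b), take $u=0$ and $v=1/n$. Then $\gamma=n^{-1+1/r}$, $\sigma^2=\operatorname{Var}T$, and
$$W_n=\bar T-3U,\qquad U=n^{-1}\Big(\sum_i\eta_i\Big)I(\text{no }X_i\text{ equals }3),$$
where $\bar T$ is the average of all $n$ lifetimes. The event in the indicator has probability tending to $1/e$. Given this event, $\sum\eta_i$ is binomial with mean asymptotic to $n\gamma\to\infty$. Thus $EU\sim\gamma/e$ and $EU^2\sim\gamma^2/e$.

The standardized bias is therefore of exact order $n^{-1/2+1/r}$. This exceeds the order of the error in (10), which proves the first claim. For the second,
$$E(nU\mid T_1,C_1)=\eta_1(1-v)^{n-1}+(n-1)(\gamma-v)(1-v)^{n-2}I(X_1\ne3),$$
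so $n\operatorname{Cov}(\bar T,U)=\operatorname{Cov}(T_1,nU)=O(\gamma)$. When $r=3$ it follows that
$$n\operatorname{Var}W_n-\sigma^2\sim9e^{-1}(1-e^{-1})\,n^{-1/3}.$$
Since $L_n=O(n^{-1/2})$, Theorem 2(a) completes the proof. □

REMARKS.

(i) The slow rates also occur in fixed models. Let $T$ and $C$ be exponential with rates $1$ and $b$, where $1/5\le b<1/2$, and let $\phi(t)=t$. Then $E|Z|^3<\infty$. By (3) and the independence of $\delta$ and $X$, on the original time scale
$$\theta-EW_n=(1+E\tau)\prod_{j=1}^n\Big(1-\frac1{(1+b)j}\Big).$$
By Theorem 2(b), the error at the true value has exact order $n^{1/2-1/(1+b)}\log n$. By Theorem 2(a), the error of the standardized form is $O(n^{-1/2})$. The constants here depend on $b$.

(ii) The degree $d$ grows very slowly, so $\tilde W_n$ serves to identify the optimal rate and is not proposed for routine use. The lower bounds concern the Kolmogorov distance. They leave open the error for symmetric intervals, in which the first-order effect of the bias cancels.
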